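# Replacing Any Learner by a One-Pass Gradient Method under Bounded Variance, with Tight Rates under Quasar-convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic methods often use a sampled loss more than once, through line searches, variance reduction or repeated passes. We give a general reduction that removes such reuse, assuming bounded gradient variance and unrestricted dimension. Take any class of smooth objectives, and any learner that sees $n$ sampled losses in full and works on an explicit hull of that class. Then a one-pass gradient method with $O(n\log^2 n)$ samples has worst-case excess risk at most twice the learner's, up to an arbitrarily small additive term. This method has data-independent random coefficients and evaluates a very large but dimension-independent number of gradients per sample. For (strongly) convex and (strongly) quasar-convex objectives, the hull only multiplies the smoothness constant by a factor arbitrarily close to one. For convex and quasar-convex objectives, the two minimax risks agree exactly as the noise vanishes. We also determine the minimax risk over all learners for $L$-smooth $\gamma$-quasar-convex objectives, at every variance $\sigma^2>0$ and initial distance $R$: it is $\Theta(\min\{LR^2,\ LR^2/(\gamma n)^2+\sigma R/(\gamma\sqrt n)\})$. Our hard instances use losses that need not be convex or uniformly smooth.

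## 1 Introduction

Acceleration extends from convex functions to quasar-convex ones, a non-convex class that arises in learning dynamical systems (Hardt et al., 2018; Hinder et al., 2020). In machine learning the objective usually has the form

$$\min_{x\in\mathbb R^d}\ F(x)=\mathbb E[f(x)],\tag{1}$$

and is accessible only through independent copies of the random loss $f$.

Fu, Xu and Wilson (2023) proposed two accelerated methods for quasar-convex instances of (1). QASGD selects its momentum by a line search on the sampled loss, and QASVRG revisits the data in stages. They asked whether bounded variance is enough for acceleration, and whether lower bounds can certify such methods as optimal.

The second question goes beyond the usual oracle model. A method that searches along a sampled loss learns much more than one gradient from it, and a lower bound on queries does not say how many samples such a method needs. The underlying question is therefore **how much a whole loss function is worth compared with one round of gradient queries**. We answer it, up to logarithms, for all classes that are stable under two simple operations.

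We make three contributions, all under bounded variance and in unrestricted dimension.

- *A general reduction.* Any learner with $n$ samples for the hull of a class can be replaced, on that class, by a one-pass linear method with $O(n\log^2 n)$ samples, at the cost of a factor two in risk (Theorem 3.1). The reduction needs no knowledge of the optimal rate or of a hard instance. The resulting method never uses a function value.
- *An exact identity at vanishing noise.* For convex and quasar-convex objectives, the minimax risk with $n$ samples tends, as $\sigma\downarrow0$, to the risk of the best $n$-round noiseless linear method (Theorem 3.2, Corollary 3.3). At $\sigma=0$ a single sample reveals $F$, so the risk is discontinuous there.
- *The minimax rate under quasar-convexity.* We determine it up to universal constants, over all learners (Theorem 3.5). One gradient per sample attains it. This answers both questions of Fu et al. in the bounded-variance model.

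Section 2 gives the setting and earlier work. Section 3 presents the methods and results, and Section 4 discusses their limits. The appendices contain all proofs.

**Notation.** Fix $L,R>0$ and $\mu\in[0,L]$. Let $\mathcal S$ be the set of $L$-smooth functions on finite-dimensional Euclidean spaces that have minimum value $0$ and a minimizer $x^*$ with $\|x^*\|\le R$. Thus $F(x)$ is the excess risk. Classes of functions are closed under linear isometries. We write $[T]=\{1,\dots,T\}$ and $a_+=\max\{a,0\}$, and $\operatorname{avg}$ denotes a uniform average.

## 2 Background

**Definition 2.1 (Quasar-convexity).** Let $\gamma\in(0,1]$. A function $F\in\mathcal S$ is $\mu$-strongly $\gamma$-quasar-convex if, for all $x$,

$$\langle\nabla F(x),x-x^*\rangle\ \ge\ \gamma\Big(F(x)+\frac\mu2\|x-x^*\|^2\Big).\tag{2}$$

We denote this class by $\mathcal Q_{\mu\gamma}(L)$, and the $\mu$-strongly convex members of $\mathcal S$ by $\mathcal C_\mu(L)$. For $\mu=0$ these are the quasar-convex and convex classes.

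### 2.1 Examples

Hardt et al. (2018) show that the population loss for learning certain linear dynamical systems is quasar-convex on a suitable region. Generalized linear models give further examples (Wang and Wibisono, 2023). In both cases the structure belongs to the population, and a single loss need not share it. We accordingly impose no convexity on individual losses.

| Result | Access to a sample | Excess risk on $\mathcal Q_{0\gamma}(L)$ |
|---|---|---|
| SGD (Jin, 2020) | one gradient | $\widetilde O\big(\frac{LR^2}{\gamma n}+\frac{\sigma R}{\gamma\sqrt n}\big)$ |
| Hinder et al. (2020) | noiseless queries, deterministic methods | $\widetilde\Theta\big(\frac{LR^2}{\gamma^2n^2}\big)$ |
| Saad et al. (2025) | one gradient | nearly tight lower bound on the noise term |
| Theorem 3.5 | the whole loss | $\Theta\big(\frac{LR^2}{\gamma^2n^2}+\frac{\sigma R}{\gamma\sqrt n}\big)$ |

*Table 1: Rates in the range where they are below $LR^2$.*

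### 2.2 Prior Deterministic Methods

Hinder et al. (2020) accelerate quasar-convex minimization with a binary line search and prove a nearly matching lower bound. Their hard function is a *zero-chain*, in which each gradient exposes at most one new coordinate (Nesterov, 2004; Carmon et al., 2020). Our chain in Appendix D is a variant of theirs. Methods whose coefficients do not depend on the objective were studied by Arjevani and Shamir (2016).

### 2.3 Prior Stochastic Methods

Even et al. (2021) introduced acceleration with randomized momentum. Wang and Wibisono (2023) showed that it removes the line search under quasar-convexity, and Gbaguidi and Hermant (2026) treat stochastic zeroth-order methods. The upper bound in Theorem 3.5 is a discrete form of this idea, and we claim no novelty for it.

Arjevani et al. (2023) introduced probabilistic zero-chains. Their lower bounds allow $K$ simultaneous queries per sample, with the dimension growing with $K$. Chen et al. (2026) bound the number of queries when samples may be revisited. The preprint arXiv:2612.46078 raises the question of optimality under adaptive reuse for stationarity with smooth losses. None of these bounds the number of samples needed with unlimited access.

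That model is the *global oracle* of Foster et al. (2019). For finding stationary points with convex losses, they show that whole-function access removes the polynomial dependence on $L$. With non-convex losses we find the opposite for excess risk.

Feldman (2016), Amir et al. (2021) and Sekhari et al. (2021) show that particular ways of reusing data can fail in high dimension. Our use of many decoy directions descends from Feldman's construction. Our randomly truncated estimator is of the type studied by Rhee and Glynn (2015).

### 2.4 Motivation

**Assumption 2.2 (Bounded variance).** The random loss $f$ is continuously differentiable and, for all $x$,

$$\mathbb Ef(x)=F(x),\qquad \mathbb E\nabla f(x)=\nabla F(x),\qquad \mathbb E\|\nabla f(x)-\nabla F(x)\|^2\le\sigma^2 .$$

A *problem* is an objective together with the law of such a loss. A *learner* is any randomized map from $n$ loss functions to a point $\hat x$. Let $\mathsf M_n(\mathcal F,\sigma)$ be the infimum over learners of the supremum of $\mathbb EF(\hat x)$ over problems with $F\in\mathcal F$, in all dimensions.

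Our reduction uses two operations on objectives.

*Averaging.* Given finitely many functions $F_a$ and positive weights $w_a$ summing to one, their average is $\sum_aw_aF_a(x_a)$. The variables $x_a$ are separate, and the squared norm is $\sum_aw_a\|x_a\|^2$.

*Confinement.* Let $0<\eta\le\eta_0$, where $\eta_0$ is the universal constant of Lemma A.1, and put $r=R/\eta^2$. Fix $B>2r$ and a smooth $\chi:[0,\infty)\to[0,1]$ with

$$\chi=1\text{ on }[0,2r],\qquad \chi=0\text{ on }[B,\infty),\qquad |\chi'(t)|\le\eta^2/t,\qquad |\chi''(t)|\le\eta^2/t^2 .$$

A slowly varying function of $\log t$ will do. Let $H\in\mathcal S$ be defined on a subspace $E$ of a Euclidean space $Y$. For $y\in Y$ with projection $u$ on $E$, set

$$\widehat H(y)=\chi(\|y\|)\Big(H(u)+\frac\mu2\|y-u\|^2\Big)+\big(1-\chi(\|y\|)\big)\frac L2\|y\|^2+\frac{\eta L}2(\|y\|-r)_+^2.\tag{3}$$

This adds dummy coordinates and makes the function radial far from the origin.

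**Definition 2.3 (Hull).** The hull $\mathcal F^\eta$ of $\mathcal F\subseteq\mathcal S$ consists of all averages of confinements of averages of members of $\mathcal F$.

By Lemma A.1, the hull of $\mathcal Q_{\mu\gamma}(L)$ lies in $\mathcal Q_{\mu\gamma}((1+2\eta)L)$, and likewise for $\mathcal C_\mu(L)$.

## 3 Algorithms

### 3.1 One-pass Linear Methods

> **Algorithm 1 (Linear scheme of depth $N$ and width $K$).** The real coefficients $c$ are fixed in advance.
>
> 1. For $t=1,\dots,N$, draw a fresh loss $f_t$. For each $a\in[K]$, compute
> $$x_{t,a}=\sum_{s<t}\sum_{b\in[K]}c_{t,a,s,b}\,g_{s,b},\qquad g_{t,a}=\nabla f_t(x_{t,a}).$$
> Then discard $f_t$.
> 2. Output $\sum_{s,b}c_{s,b}\,g_{s,b}$.

A *one-pass linear method* draws the coefficients at random from a bounded set and runs Algorithm 1. Neither its width nor its coefficient distribution may depend on the data or the dimension. Let $\mathsf P_N(\mathcal F,\sigma)$ be the infimum of the worst-case risk over such methods of depth $N$. Clearly $\mathsf M_N\le\mathsf P_N$.

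The following method has width one. It is a momentum method with a random draw in place of the line search.

> **Algorithm 2.** Set $y_0=z_0=0$ and $h=\min\{1/L,\ R/(\gamma\sigma n^{3/2})\}$. For $k=0,\dots,n-1$:
>
> 1. Draw $\tau_k\in[0,1]$ with density $c_k\tau^{c_k-1}$, where $c_k=\gamma k^2/(2k+1)$. Take $\tau_0=0$.
> 2. Set $x_k=z_k+\tau_k(y_k-z_k)$ and $g_k=\nabla f_{k+1}(x_k)$.
> 3. Set $z_{k+1}=z_k-\gamma h(2k+1)g_k/4$ and $y_{k+1}=x_k-hg_k$.
>
> Output $y_n$.

### 3.2 Complexity Analysis

**Theorem 3.1 (Removing sample reuse).** For every $n\ge1$ there is an $N\le Cn\log^2(2n)$, with $C$ universal, such that for every $\mathcal F\subseteq\mathcal S$, $\sigma>0$ and $\eta\in(0,\eta_0]$,

$$\mathsf P_N(\mathcal F,\sigma)\le2\,\mathsf M_n(\mathcal F^\eta,\sigma).$$

**Theorem 3.2 (Vanishing noise).** For every $\mathcal F\subseteq\mathcal S$, $n\ge1$ and $\eta\in(0,\eta_0]$,

$$\lim_{\sigma\downarrow0}\mathsf M_n(\mathcal F,\sigma)\ \le\ \mathsf P_n(\mathcal F,0)\ \le\ \lim_{\sigma\downarrow0}\mathsf M_n(\mathcal F^\eta,\sigma).$$

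**Corollary 3.3.** Let $\mathcal F(L)$ be $\mathcal Q_{\mu\gamma}(L)$ or $\mathcal C_\mu(L)$, let $\sigma>0$, and let $N$ be as in Theorem 3.1. Then $\mathsf P_N(\mathcal F(L),\sigma)\le2\mathsf M_n(\mathcal F(L'),\sigma)$ for every $L'>L$. If $\mu=0$, then for $\mathcal F=\mathcal F(L)$ itself,

$$\mathsf M_N(\mathcal F,\sigma)\le\mathsf P_N(\mathcal F,\sigma)\le2\mathsf M_n(\mathcal F,\sigma),\qquad \lim_{\sigma\downarrow0}\mathsf M_n(\mathcal F,\sigma)=\mathsf P_n(\mathcal F,0).$$

For these classes, any lower bound against one-pass methods that holds at every finite width is therefore also a lower bound on sample complexity, up to the stated losses.

The main tool is the next proposition. A *flag* is a sequence of subspaces $\{0\}=V_0\subseteq V_1\subseteq\dots\subseteq V_T=E$, with $V_k=E$ for $k>T$. Let $E_k=V_k\cap V_{k-1}^\perp$ be its $k$-th layer and $\Pi_k$ the projection on $E_k$. For a function $H$ on $E$, put

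$$e(k)=\min\{H(y):\ y\in V_k,\ \|y\|\le B\}.$$

**Proposition 3.4 (Lifting).** Let $H\in\mathcal S$ be defined on a space $E$ with a flag of length $T$. Let $J$ be a random element of $\{0,\dots,T\}$ with $q_m:=\Pr(J\ge m)>0$ for $m\in[T]$. Suppose that

$$v:=\max_{0\le k<T}\ \max_{y\in V_k,\ \|y\|\le B}\ \sum_{m=1}^{T-k}\Big(\frac1{q_m}-1\Big)\|\Pi_{k+m}\nabla H(y)\|^2<\sigma^2 .\tag{4}$$

Let $\mathcal G$ be the class of averages of confinements of $H$, and let $J_1,\dots,J_n$ be independent copies of $J$. Then

$$\mathsf M_n(\mathcal G,\sigma)\ \ge\ \mathbb E\,e(J_1+\dots+J_n).$$

This holds even if the loss distribution is required to have finite support.

Applied to explicit chains, the proposition loses no logarithm.

**Theorem 3.5 (Quasar-convex minimax rate).** There is a universal $c>0$ such that, for all $\gamma\in(0,1]$, $\sigma>0$ and $n\ge1$,

$$c\min\Big\{LR^2,\ \frac{LR^2}{\gamma^2n^2}+\frac{\sigma R}{\gamma\sqrt n}\Big\}\le\mathsf M_n(\mathcal Q_{0\gamma}(L),\sigma)\le\min\Big\{\frac{LR^2}2,\ \frac{2LR^2}{\gamma^2n^2}+\frac{3\sigma R}{\gamma\sqrt n}\Big\}.$$

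The upper bound is attained by Algorithm 2 or by the output $0$.

**Proof Sketch.** Regard the queries of a linear scheme as random vectors, and let $V_k$ be the span of the gradients received in $k$ rounds. A query in $V_k$ is independent of later samples. Its true gradient is therefore within about $\sigma/\sqrt m$ of $V_{k+m}$, uniformly over the query. So if all linear schemes fail, some average of hard objectives has a flag that satisfies (4) with $q_m=1/m$, up to a logarithm, and contains no good point at small depth.

To lift the flag, we take many copies of $H$, called threads, and hide each layer of each thread among decoys. A sample advances a thread by a random number $J$ of layers. It does so only when shown equal progress in a neighbouring thread that this same sample does not advance. At any point fixed in advance, almost every thread has such a neighbour, so the variance is nearly $v$. A learner that returns to the same sample finds that the neighbours have fallen behind. An exact symmetry of the observed data makes this a bound for every learner.

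## 4 Discussion

Under bounded variance, and on classes stable under the hull, line searches, function values and repeated passes save at most a factor $O(\log^2n)$ in worst-case sample size, up to a factor two in risk. For quasar-convex objectives they save at most a constant. Several limits remain.

First, some enlargement of the class is necessary. For convex quadratics, the gradients of one loss at very distant points determine the Hessian to any accuracy. Averaging the gradients at $0$ then gives $\mathsf M_n\le2\sigma R/\sqrt n$. However, $\mathsf P_n(\cdot,0)=\Omega(LR^2/n^2)$ by Nesterov's quadratic chain.

Second, our hard losses have no useful smoothness bound. Fu et al. assume that each loss is $L$-smooth, and our lower bounds do not cover that smaller model. They also do not cover convex losses.

Third, the reduction is an existence statement. Its width is enormous, as is the dimension in Proposition 3.4. We do not know what holds in polynomial dimension, or whether the factor $\log^2n$ is needed.

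## A Helpful Lemmas

**Lemma A.1.** There is a universal $\eta_0\in(0,1/2]$ such that the following holds for $\eta\le\eta_0$ and $H\in\mathcal S$. The confinement $\widehat H$ is $(1+2\eta)L$-smooth and vanishes at $x^*$. It satisfies $\widehat H(y)\ge H(u)$ everywhere, and $\widehat H(y)\ge H(0)$ when $\|y\|\ge B$. Averages of members of $\mathcal S$ lie in $\mathcal S$. Both operations preserve inequality (2) and $\mu$-strong convexity.

*Proof.* The claims about averages follow by averaging the defining inequalities. Put $t=\|y\|$ and

$$H_0=H(u)+\frac\mu2\|y-u\|^2,\qquad H_1=\frac L2\|y-x^*\|^2,\qquad \Omega=\frac{\eta L}2(t-r)_+^2 .$$

The function $H_0$ is $L$-smooth, lies between $0$ and $H_1$, and inherits (2) or strong convexity from $H$. The function $H_1$ has both properties because $\mu\le L$. The function $\Omega$ is nonnegative, convex and $\eta L$-smooth, and it vanishes at $x^*$. Since $\widehat H=H_0+\Omega$ for $t\le2r$, the claims hold there.

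For $t\ge2r$ we have $R\le\eta^2t/2$. The bounds on $\chi'$ and $\chi''$ give

$$\begin{aligned}
\widehat H&=\chi H_0+(1-\chi)H_1+\Omega+O(\eta^2Lt^2),\\
\nabla\widehat H&=\chi\nabla H_0+(1-\chi)\nabla H_1+\nabla\Omega+O(\eta^2Lt),\\
\nabla^2\widehat H&=\chi\nabla^2H_0+(1-\chi)LI+\nabla^2\Omega+O(\eta^2L)\quad\text{a.e.},
\end{aligned}$$

with universal constants. In this region,

$$\Omega\ge\frac{\eta Lt^2}8,\qquad \langle\nabla\Omega,y-x^*\rangle-\Omega\ge\frac{\eta Lt^2}8,\qquad \frac{\eta L}2I\preceq\nabla^2\Omega\preceq\eta LI .$$

For small $\eta$ these terms absorb the errors. This gives the smoothness bound, the inequality $\widehat H\ge H_0$, and the two preservation claims. Finally, $t\ge B$ implies $\widehat H\ge LR^2/2\ge H(0)$. ∎

**Lemma A.2 (From schemes to flags).** Fix $T\ge1$, $\sigma_1\ge0$ and $\delta>0$. There is a finite set $\mathcal A$ of linear schemes of depth $T$ with the following property. For every finitely supported prior on problems with $F\in\mathcal F$ and variance at most $\sigma_1^2$, there are an average $H$ of members of $\mathcal F$ and a flag of length $T+1$ such that:

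(a) $\operatorname{dist}(\nabla H(y),V_{k+m})\le\sigma_1/\sqrt m+\delta$ for all $k\ge0$, $m\ge1$ and $y\in V_k$ with $\|y\|\le B$;

(b) some scheme in $\mathcal A$ has risk at most $e(T)+\delta$, on average over the prior.

*Proof.* Draw a problem from the prior and then losses $f_1,\dots,f_T$ from it. Call the outcome $\omega$ and its objective $F_\omega$. We work in the Hilbert space of square-integrable random vectors $y(\omega)$. The function $\bar H(y)=\mathbb EF_\omega(y(\omega))$ is $L$-smooth, with gradient $\omega\mapsto\nabla F_\omega(y(\omega))$. Let $\delta'\le1$ be small and put $G=L(B+R+1)+\sigma_1$.

We build a scheme round by round. After round $t$ we hold a list $b_1,\dots,b_{D_t}$ of gradients received so far. Each has norm at most $G$ and distance more than $\delta'$ from the span of its predecessors. Let $V_t$ be their span. The list is initially empty.

The Gram matrix of the list has determinant at least $\delta'^{\,2D_t}$ and entries at most $G^2$ in absolute value. Hence the vectors of $V_t$ of norm at most $B$ have coefficients bounded in terms of $D_t,G,B,\delta'$. Round these coefficients to multiples of $\delta'/(D_tG)$. This gives a finite set $\mathcal N_t\subseteq V_t$ of vectors of norm at most $B+1$ that approximates the ball of radius $B$ in $V_t$ within $\delta'$. For an empty list, take $\mathcal N_t=\{0\}$.

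In round $t+1$, query every point of $\mathcal N_0\cup\dots\cup\mathcal N_t$. Given the problem, these points are independent of $f_{t+1}$, so every answer has norm at most $G$. Go through the answers, appending one to the list whenever its distance from the current span exceeds $\delta'$. Every answer then lies within $\delta'$ of $V_{t+1}$. The output may be any point of $\mathcal N_T$.

By induction on $t$, the list length and the number of queries are bounded independently of the prior. The coefficient arrays belong to a finite set that is also independent of the prior. After padding with zero queries, this set is $\mathcal A$.

Let $y\in\mathcal N_k$ and $k+m\le T$. The answers at $y$ in rounds $k+1,\dots,k+m$ have mutually orthogonal errors of norm at most $\sigma_1$. Their mean is within $\delta'$ of $V_{k+m}$. Thus

$$\operatorname{dist}(\nabla\bar H(y),V_{k+m})\le\sigma_1/\sqrt m+\delta'.\tag{5}$$

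Moreover, the scheme with output $y\in\mathcal N_T$ has average risk $\bar H(y)$.

It remains to pass to finite dimension. Replace the law of $\omega$ by the empirical law of many independent draws. This turns $\bar H$ into an average $H$ of members of $\mathcal F$. By the law of large numbers, we can keep each of the following arbitrarily close to its original value:

- the positive definite Gram matrix of the list;
- the finitely many norms that witness (5);
- the values $\bar H(y)$ for $y\in\mathcal N_T$.

Each $\mathcal N_k$ then approximates the ball of radius $B$ in $V_k$ within $2\delta'$ in the new norm. Let $V_{T+1}$ be the whole space. Since $H$ is $L$-smooth, (a) and (b) follow when $\delta'$ is small enough in terms of $\delta,L,R,B$. ∎

## B Proof of Proposition 3.4

We may assume $p_0:=\Pr(J=0)>0$. Indeed, replacing $J$ by $0$ with a small probability preserves the strict inequality (4), and it can only increase $\mathbb Ee(J_1+\dots+J_n)$.

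Put $H_\mu=H-\frac\mu2\|\cdot\|^2$. Then (3) reads $\widehat H(y)=\chi(\|y\|)H_\mu(u)+\psi(\|y\|)$, for a function $\psi$ that does not depend on $E$.

The construction has parameters $\delta,D,Q,\vartheta_0,Z,\rho,M$, which will be chosen in this order.

### B.1 The objective

A *thread* is an element $w\in W=[Q]^D$. A *position* is a pair $p=(w,k)\in\mathcal P=W\times[T]$. A *key* is an element of $\Gamma=(\mathbb Z/M\mathbb Z)^T$.

The variable $x$ has one block $x_{p,a}\in E_k$ for each position $p=(w,k)$ and each key $a$. Let $x_w$ collect the blocks of thread $w$, with the usual Euclidean norm, and set $\|x\|^2=\operatorname{avg}_w\|x_w\|^2$. In this norm, the $w$-component of the gradient of $\operatorname{avg}_w\phi_w(x_w)$ is $\nabla\phi_w(x_w)$.

A *secret* is a map $s:\mathcal P\to\Gamma$, extended by $s(w,k)=0$ for $k\le0$. It selects the *true blocks* of each thread,

$$x_w[s]=\big(x_{(w,k),\,s(w,k)}\big)_{k\in[T]}\in E.$$

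Define

$$F_s^\circ(x)=\operatorname{avg}_w\chi(\|x_w\|)H_\mu(x_w[s]),\qquad F_s(x)=F_s^\circ(x)+\operatorname{avg}_w\psi(\|x_w\|).$$

Then $F_s\in\mathcal G$, and its domain does not depend on $s$.

### B.2 The data in a sample

Draw the following independently.

1. A uniform *direction* $i\in[D]$. A *line* is a set of $Q$ threads that agree outside coordinate $i$.
2. Independent copies $j(1),\dots,j(Q)$ of $J$. The *jump* of thread $w$ is $J_w=j(w_i)$.
3. A uniform *threshold* $\vartheta\in\{\vartheta_04^{-l}:l\in[Z]\}$.
4. For each position $p$, a *list* $A_p\subseteq\Gamma$. It contains $s(p)$, and it contains every other key independently with probability $\rho$.

Let $\pi(a_1,\dots,a_T)=(a_2,\dots,a_T,0)$ be the shift on $\Gamma$. The sample also contains two families of *hints*:

$$s(w,k-1)-\pi s(w,k)\qquad\text{for all }w\text{ and }2\le k\le T,\tag{6}$$

$$s(w,k)-s(w',k-J_w)\qquad\text{for all }k\in[T]\text{ and }w,w'\text{ on one line with }J_{w'}=0.\tag{7}$$

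The loss will depend on $s$ only through the lists and the hints.

### B.3 The loss

A *reading* $\alpha$ assigns to each position $p$ an element of $A_p\cup\{\varnothing\}$. The *depth* $k_w$ of thread $w$ is the largest $k$ with $\alpha(w,k)\ne\varnothing$, or $0$ if there is none. Call $w$ *covered* if its line contains a thread $w'$ with $J_{w'}=0$ and $k_{w'}\ge k_w$.

A reading produces candidate keys as follows.

- Treat $\alpha(w,k_w)$ as if it were $s(w,k_w)$, and solve (6) for the keys at $(w,k)$ with $k<k_w$.
- If $w$ is covered, take the first covering thread $w'$. Use its candidates in (7) to obtain keys at $(w,k)$ for $k_w<k\le\min\{T,k_w+J_w\}$. This is possible because $k-J_w\le k_{w'}$.

Define operators on $E$ by

$$S_w^*=\sum_{k\le k_w}\Pi_k+\sum_{m=1}^{T-k_w}\frac{\mathbf 1\{J_w\ge m\}}{q_m}\Pi_{k_w+m},\qquad S_w=\begin{cases}S_w^*&\text{if }w\text{ is covered},\\ \sum_{k\le k_w}\Pi_k&\text{otherwise.}\end{cases}$$

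Let $x_w[\alpha]\in E$ consist of the blocks of $x_w$ at the candidate keys, with zero in layers that have no candidate. Set

$$\Phi_\alpha(x)=\operatorname{avg}_w\chi(\|x_w\|)\,H_\mu\big(S_w\,x_w[\alpha]\big).$$

Call $\alpha$ *truthful* if $\alpha(p)\in\{s(p),\varnothing\}$ for all $p$. In that case all candidates are correct, and $S_wx_w[\alpha]=S_wx_w[s]$.

We now interpolate between readings. Fix smooth functions $\zeta,\tilde\chi:[0,\infty)\to[0,1]$ such that $\zeta=0$ on $[0,1]$, $\zeta=1$ on $[2,\infty)$, $\tilde\chi=1$ on $[0,B]$, and $\tilde\chi=0$ on $[B+1,\infty)$. For $p=(w,k)$ put

$$\nu_{p,a}(x)=\tilde\chi(\|x_w\|)\,\|x_{p,a}\|,\qquad t_{p,a}(x)=\zeta\big(\nu_{p,a}(x)/\vartheta\big).$$

Switch on each $a\in A_p$ independently with probability $t_{p,a}(x)$. Let $\alpha(p)$ be the first key switched on, in a fixed ordering of $\Gamma$, or $\varnothing$ if there is none. Write $\omega_\alpha(x)$ for the probability of obtaining the reading $\alpha$. The loss is

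$$f=f^\circ+\operatorname{avg}_w\psi(\|x_w\|),\qquad f^\circ(x)=\sum_\alpha\omega_\alpha(x)\Phi_\alpha(x).$$

It is continuously differentiable, and $f^\circ$ is multilinear in the quantities $t_{p,a}$.

### B.4 The variance

Fix $s$ and $x$. In this subsection:

- $C_0$ denotes constants depending only on $H$, the flag, the law of $J$ and the fixed cutoff functions;
- $C_1$ may also depend on $D$ and $Q$;
- $C_2$ may also depend on $\vartheta_0$ and $Z$.

None of them depends on $x,s,\rho$ or $M$. We have $|\Phi_\alpha|+\|\nabla\Phi_\alpha\|\le C_0$ for every reading, and $\|\nabla t_{p,a}\|\le C_1/\vartheta$.

**Case 1: a decoy is visible.** Call $(p,a)$ *large* if $\nu_{p,a}(x)\ge\vartheta_04^{-Z}$. Since $\sum_{k,a}\nu_{(w,k),a}^2\le(B+1)^2$ for each $w$, at most $C_2$ pairs are large. For every other pair, $t_{p,a}$ vanishes near $x$. Hence $\|\nabla f^\circ(x)\|\le C_2$ always.

Let $\mathcal B_1$ be the event that $a\in A_p$ for some large pair with $a\ne s(p)$. Then $\Pr(\mathcal B_1)\le C_2\rho$. Outside $\mathcal B_1$, only truthful readings have positive weight near $x$.

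**Case 2: a true block is at the threshold.** Write $\nu_p=\nu_{p,s(p)}(x)$ and $t_p=t_{p,s(p)}$. Let $\mathcal B_2$ be the event that $\nu_p\in[\vartheta,2\vartheta]$ for some $p$. These intervals are disjoint for different thresholds, so $\Pr(\mathcal B_2)\le|\mathcal P|/Z$. We claim that $\|\nabla f^\circ(x)\|\le C_1$ outside $\mathcal B_1$.

Consider a truthful reading in which $\alpha(p)=\varnothing$ only when $\nu_p\le2\vartheta$. In each thread with $\|x_w\|\le B$, all true blocks beyond depth $k_w$ have norm at most $2\vartheta$. Let $y_w$ be the projection of $x_w[s]$ on $V_{k_w}$. Then

$$\|x_w[s]-y_w\|+\|S_wx_w[s]-y_w\|\le C_0\vartheta .\tag{8}$$

Threads with $\|x_w\|>B$ contribute nothing to $\Phi_\alpha$ or $F_s^\circ$. Therefore $|\Phi_\alpha(x)-F_s^\circ(x)|\le C_0\vartheta$.

If $\nabla t_p(x)\ne0$, then $\nu_p\le2\vartheta$. The partial derivative of $f^\circ$ with respect to $t_p$ is then a difference of two averages of $\Phi_\alpha(x)$ over readings of the kind just considered. It is thus at most $C_0\vartheta$ in absolute value. This cancels the factor $1/\vartheta$ in $\nabla t_p$, and summing over $p$ proves the claim.

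**Case 3: the typical event.** Let $\alpha_x$ be the truthful reading with $\alpha_x(p)\ne\varnothing$ exactly when $\nu_p>2\vartheta$. From here on, $k_w,y_w,S_w,S_w^*$ refer to this reading. The depths $k_w$ and the vectors $y_w$ do not depend on $i$ or $j$.

Outside $\mathcal B_1\cup\mathcal B_2$ we have $f^\circ=\Phi_{\alpha_x}$ near $x$. By (8) and the identity $(S_w-I)y_w=0$,

$$\big(\nabla f(x)-\nabla F_s(x)\big)_w=\chi(\|x_w\|)(S_w-I)\nabla H(y_w)+\text{error},\qquad\|\text{error}\|\le C_0\vartheta_0 .$$

Here $E$ is identified with the true blocks of thread $w$.

Few threads are uncovered. Order the threads of a line by decreasing depth. The $l$-th is uncovered only if none of the first $l$ has jump zero, which has probability $(1-p_0)^l$. So the expected fraction of uncovered threads is at most $1/(p_0Q)$.

Define, on the whole probability space, the vector $\xi$ with components

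$$\xi_w=\chi(\|x_w\|)(S_w^*-I)\nabla H(y_w).$$

Given $\vartheta$, each $J_w$ has the law of $J$. Hence $\mathbb E\xi=0$, and $\mathbb E\|\xi\|^2\le v$ by (4). Also $\|\xi\|\le C_0$. Combining the three cases gives

$$\mathbb E\|\nabla f(x)-\nabla F_s(x)-\xi\|^2\le\Delta^2:=C_0\Big(\frac1Q+\vartheta_0^2\Big)+\frac{C_1}Z+C_2\rho .\tag{9}$$

Given $\delta$ and $D$, we can make $\Delta$ arbitrarily small by choosing $Q,\vartheta_0,Z,\rho$ in turn. The bound is uniform in $x,s,M$.

### B.5 Making the mean exact

Let $\bar f=\mathbb Ef$. By (9), $\|\nabla\bar f-\nabla F_s\|\le\Delta$ everywhere. With probability $\delta$, replace the sampled loss by

$$F_s+\frac{1-\delta}\delta\,(F_s-\bar f).$$

The resulting distribution has finite support and mean exactly $F_s$. Its gradient variance is at most $(\sqrt v+\Delta)^2+\Delta^2/\delta$. This is below $\sigma^2$ once $\Delta$ is small enough, so Assumption 2.2 holds for every secret.

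### B.6 What $n$ samples reveal

Draw $s$ uniformly and give a learner $n$ samples. Let $\mathcal E$ be the event that no sample is replaced and that the $n$ directions are distinct. It is independent of the secret and of the arrays $j$, and

$$\Pr(\mathcal E)\ge1-n\delta-n^2/D.$$

Condition on $\mathcal E$ and on the directions, jumps and thresholds. Let $c(w)$ be the sum of the $n$ jumps of thread $w$. Call the position $(w,k)$ *hidden* if $k>c(w)$.

Let $\mathbf u_1,\dots,\mathbf u_T$ be the standard basis of $\Gamma$, with $\mathbf u_o=0$ for $o\le0$. Define

$$d(w,k)=\mathbf u_{k-c(w)} .$$

*The secrets $s+\lambda d$, for $\lambda\in\mathbb Z/M\mathbb Z$, give identical hints in all $n$ samples.* For (6), this follows from $\pi\mathbf u_o=\mathbf u_{o-1}$. For (7), take one sample and two threads $w,w'$ on one of its lines, with $J_{w'}=0$. The other samples have different directions, so each of them gives $w$ and $w'$ the same jump. Hence $c(w)-c(w')=J_w$, and $d(w,k)=d(w',k-J_w)$. Finally, $d(w,k)=0$ for $k\le0$, in agreement with our convention for secrets.

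Suppose there is a hidden position; otherwise (10) below is trivial. The $M$ secrets in the orbit $\{s+\lambda d\}$ agree at all other positions. At each hidden position their keys are pairwise different.

Call a member of the orbit *feasible* if its keys belong to the corresponding lists in all $n$ samples. Let $U$ be the number of feasible members. Given $s$, each other member is feasible independently with the same probability, which is at least $\rho^{n|\mathcal P|}$. The binomial bound $\mathbb E[1/(1+\mathrm{Bin}(M-1,\beta))]\le1/(M\beta)$ gives

$$\mathbb E[1/U]\le\frac1{M\rho^{n|\mathcal P|}} .$$

The likelihood of the lists is the same under every feasible member and is zero under the others. Given the orbit, the lists and the hints, the true secret is therefore uniform among the $U$ feasible members. The learner's output $\hat x$ is conditionally independent of which member is true. Different members select disjoint blocks at the hidden positions, so for every $w$,

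$$\mathbb E\Big[\mathbf 1\{\|\hat x_w\|\le B\}\sum_{k>c(w)}\|\hat x_{(w,k),s(w,k)}\|^2\Big]\le\frac{B^2}{M\rho^{n|\mathcal P|}} .\tag{10}$$

Now apply Lemma A.1 to each thread.

- If $\|\hat x_w\|>B$, the thread's term in $F_s(\hat x)$ is at least $H(0)\ge e(c(w))$.
- Otherwise the term is at least $H(\hat x_w[s])$. This is at least $e(c(w))$ minus $L(B+R)$ times the norm of the thread's hidden true blocks.

Given only $\mathcal E$, each $c(w)$ has the law of $J_1+\dots+J_n$. Since $F_s\ge0$, we obtain

$$\mathbb EF_s(\hat x)\ge\Pr(\mathcal E)\Big(\mathbb Ee(J_1+\dots+J_n)-\frac{L(B+R)B}{\sqrt{M\rho^{n|\mathcal P|}}}\Big).$$

Choose $\delta$ small and $D$ large, then $Q,\vartheta_0,Z,\rho$ as in B.4 and B.5, and finally $M$ large. The right side becomes arbitrarily close to $\mathbb Ee(J_1+\dots+J_n)$. Some secret has risk at least the average over secrets, which proves the proposition. ∎

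## C Proofs of the Reductions

We use the following form of the minimax theorem. Let $\mathcal A$ be a finite set of schemes. Suppose that for every finitely supported prior, some member of $\mathcal A$ has average risk at most $\epsilon$. Then some distribution on $\mathcal A$ has risk at most $\epsilon$ on every problem. To see this, apply von Neumann's theorem to each finite set of problems, and use compactness of the simplex of distributions on $\mathcal A$.

### C.1 Proof of Theorem 3.1

Choose an integer $T=O(n\log(2n))$ with $T\ge2n\ell$, where $\ell=1+\ln(T+1)$. Put $b=\lceil2\ell\rceil$ and $\sigma_1=\sigma/\sqrt b$.

Take $\mathcal A$ from Lemma A.2. Fix a prior, with its function $H$ and its flag. Let $J$ satisfy $q_m=1/m$ for $m\in[T+1]$. For $y\in V_k$ with $\|y\|\le B$, part (a) gives

$$\sum_{m\ge1}(m-1)\|\Pi_{k+m}\nabla H(y)\|^2=\sum_{m\ge1}\operatorname{dist}(\nabla H(y),V_{k+m})^2\le\sum_{m=1}^T\Big(\frac{\sigma_1}{\sqrt m}+\delta\Big)^2 .$$

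Since $\sigma_1^2\ell\le\sigma^2/2$, the right side is below $\sigma^2$ for all small $\delta$, independently of the prior. Thus (4) holds.

We have $\mathbb EJ\le\ell$, so Markov's inequality gives $\Pr(J_1+\dots+J_n\le T)\ge1/2$. Proposition 3.4 yields $\mathsf M_n(\mathcal F^\eta,\sigma)\ge e(T)/2$. By part (b) and the minimax theorem,

$$\mathsf P_T(\mathcal F,\sigma_1)\le2\mathsf M_n(\mathcal F^\eta,\sigma)+\delta .$$

Averaging $b$ fresh losses reduces the variance from $\sigma^2$ to $\sigma_1^2$. A scheme of depth $T$ run on such averages is a scheme of depth $N=bT=O(n\log^2(2n))$ on the original losses. Letting $\delta\downarrow0$ completes the proof. ∎

### C.2 Proof of Theorem 3.2

The limits exist because $\mathsf M_n$ is nondecreasing in $\sigma$.

For the first inequality, fix a linear method and run it with the same coefficients on exact and on noisy gradients. Induction over the rounds shows that the exact iterates are bounded, and that the two runs differ by $O(\sigma)$ in root mean square. The constants depend only on the method, $L$ and $R$. By smoothness, the risks differ by $O(\sigma)$ as $\sigma\downarrow0$, uniformly over $\mathcal F$.

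For the second inequality, fix $\sigma>0$ and $\beta\in(0,1)$. Apply Lemma A.2 with $T=n$, $\sigma_1=0$ and $\delta<\sigma\sqrt\beta$. Let $q_1=1$ and $q_m=\beta$ for $2\le m\le n+1$. Part (a) with $m=1$ gives $v\le\delta^2/\beta<\sigma^2$.

All $n$ jumps equal one with probability $(1-\beta)^n$. Hence $\mathsf M_n(\mathcal F^\eta,\sigma)\ge(1-\beta)^ne(n)$. Part (b) and the minimax theorem give

$$\mathsf P_n(\mathcal F,0)\le(1-\beta)^{-n}\mathsf M_n(\mathcal F^\eta,\sigma)+\delta .$$

Let $\delta$, then $\beta$, then $\sigma$ tend to zero. ∎

### C.3 Proof of Corollary 3.3

By Lemma A.1, $\mathcal F(L)^\eta\subseteq\mathcal F((1+2\eta)L)$. Theorem 3.1 then gives the first claim. If $\mu=0$, rescaling the losses shows that, for $\lambda\ge1$,

$$\mathsf M_n(\mathcal F(\lambda L),\sigma)=\lambda\,\mathsf M_n(\mathcal F(L),\sigma/\lambda)\le\lambda\,\mathsf M_n(\mathcal F(L),\sigma).$$

Use this with $\lambda=1+2\eta$ in Theorems 3.1 and 3.2, and let $\eta\downarrow0$. ∎

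## D Proof of Theorem 3.5

### D.1 Upper bound

The output $0$ has risk at most $LR^2/2$. For Algorithm 2, define

$$A_k=\frac{\gamma^2hk^2}4,\qquad a_k=A_{k+1}-A_k,\qquad \mathcal L_k=A_kF(y_k)+\frac12\|z_k-x^*\|^2 .$$

Then $z_{k+1}=z_k-(a_k/\gamma)g_k$. Also $c_k=\gamma A_k/a_k$ and $a_k^2/\gamma^2\le hA_{k+1}$.

Condition on the past. Integration by parts in $\tau_k$ gives

$$\mathbb E\big[\tau_k\langle\nabla F(x_k),y_k-z_k\rangle\big]=c_k\big(F(y_k)-\mathbb EF(x_k)\big),$$

which is trivial when $k=0$. Write $z_k-x^*=(x_k-x^*)-\tau_k(y_k-z_k)$ and apply (2). This yields

$$\frac12\mathbb E\|z_{k+1}-x^*\|^2-\frac12\|z_k-x^*\|^2\le A_kF(y_k)-A_{k+1}\mathbb EF(x_k)+\frac{hA_{k+1}}2\big(\mathbb E\|\nabla F(x_k)\|^2+\sigma^2\big).$$

Since $h\le1/L$, smoothness gives

$$\mathbb EF(y_{k+1})\le\mathbb EF(x_k)-\frac h2\mathbb E\|\nabla F(x_k)\|^2+\frac h2\sigma^2 .$$

Together these imply $\mathbb E\mathcal L_{k+1}\le\mathbb E\mathcal L_k+hA_{k+1}\sigma^2$. Summing over $k$,

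$$\mathbb EF(y_n)\le\frac{2R^2}{\gamma^2hn^2}+nh\sigma^2\le\frac{2LR^2}{\gamma^2n^2}+\frac{3\sigma R}{\gamma\sqrt n}.$$

### D.2 Lower bound

We apply Proposition 3.4 to two functions in $\mathcal Q_{0\gamma}(L/2)$, with $L/2$ as the smoothness parameter of the confinement. By Lemma A.1, the lifted objectives lie in $\mathcal Q_{0\gamma}(L)$.

**The accelerated term.** Let $T=2n$ and $\lambda=\max\{1,16\gamma T\}$. Define

$$\phi(y)=\begin{cases}y^2,&y\le1/2,\\ \frac12-(1-y)^2,&1/2\le y\le1,\\ \frac12,&y\ge1.\end{cases}$$

For $x\in\mathbb R^T$, put $y_t=1-x_t$ and $y_0=0$, and set

$$K(x)=K_0+\lambda^{-2}\sum_{t=1}^T\phi(y_t),\qquad K_0=\frac12\sum_{t=1}^T(y_t-y_{t-1})^2 .$$

This function is $6$-smooth and has minimum $0$ at the all-ones vector $\mathbf 1$.

We check that it is $\gamma$-quasar-convex. Let $I=\{t\in[T]:y_t\le1/2\}$. Since $y\phi'(y)\ge0$ everywhere,

$$\langle\nabla K(x),x-\mathbf 1\rangle\ge\Big[K_0+\lambda^{-2}\sum_{t\in I}\phi(y_t)\Big]+\Big[K_0+\lambda^{-2}\sum_{t\in I}y_t^2\Big].$$

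If $I=[T]$, the first bracket equals $K$ and we are done. Otherwise $K$ exceeds the first bracket by at most $T/(2\lambda^2)$.

In that case, let $t_1$ be the first index with $y_{t_1}>1/2$, and let $t_0\ge0$ be the last earlier index with $y_{t_0}\le1/4$. Put $l=t_1-t_0$. The second bracket is at least

$$\frac1{32l}+\frac{l-1}{16\lambda^2}\ \ge\ \frac1{32\lambda}\ \ge\ \frac{\gamma T}{2\lambda^2}.$$

The first inequality follows by treating $l\le\lambda$ and $l>\lambda$ separately. This proves (2).

Let $V_k$ be the span of the first $k$ coordinates. Since $\phi'(1)=0$, we have $\nabla K(V_k)\subseteq V_{k+1}$. Also $K\ge T/(4\lambda^2)$ on $V_n$. The rescaled function

$$H(x)=\frac{LR^2}{12T}\,K\Big(\frac{\sqrt T\,x}R\Big)$$

belongs to $\mathcal Q_{0\gamma}(L/2)$, and $e(n)\ge LR^2/(48\lambda^2)$.

Take $q_1=1$ and $q_m=\beta$ for $m\ge2$. Then $v=0$, so Proposition 3.4 applies for every $\sigma>0$. Letting $\beta\downarrow0$ gives

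$$\mathsf M_n(\mathcal Q_{0\gamma}(L),\sigma)\ge\frac{LR^2}{48\max\{1,32\gamma n\}^2}.\tag{11}$$

**The noise term.** Let $\Upsilon$ be a nonincreasing $64$-smooth function that equals $1$ on $(-\infty,0]$ and $0$ on $[1/4,\infty)$. Two quadratic pieces give such a function. Put

$$\varphi(t)=\Upsilon(t)+2\gamma(1-t)^2 .$$

This function is $68$-smooth and has minimum $0$ at $t=1$. Since $\Upsilon(t)\le2(1-t)^2$ and $(t-1)\Upsilon'(t)\ge0$,

$$(t-1)\varphi'(t)\ge4\gamma(1-t)^2\ge\gamma\varphi(t).$$

Define

$$H(x)=\epsilon\,\varphi(x/R),\qquad \epsilon=\min\Big\{\frac{LR^2}{136},\ \frac{\sigma R}{6\gamma\sqrt n}\Big\}.$$

Then $H\in\mathcal Q_{0\gamma}(L/2)$, $H(0)\ge\epsilon$ and $|H'(0)|=4\gamma\epsilon/R$.

Use the flag $\{0\}\subset\mathbb R$ with $q_1=1/(2n)$. Then $v\le32n\gamma^2\epsilon^2/R^2<\sigma^2$. All $n$ jumps vanish with probability at least $1/2$, so

$$\mathsf M_n(\mathcal Q_{0\gamma}(L),\sigma)\ge\epsilon/2.\tag{12}$$

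The larger of (11) and (12) is at least a universal constant times the lower bound stated in the theorem. ∎
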